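# Minimax tail expectile estimation and the price of the Generalized Pareto location parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Pareto (GP) estimators of extreme expectiles fit a location parameter that Weissman estimators set to zero. We determine how far either method can be improved, and whether their advantages can be combined. The data are i.i.d., with tail index $\gamma\in(0,1)$, a von Mises remainder bounded by a known function $Bt^\rho$, and a bounded left-tail moment (order two always suffices). Accuracy is the asymptotic worst-case error at a fixed equal-tailed confidence level. We find the exact minimax constant. Suitably tuned GP maximum likelihood, inserted in the expectile equation, misses it by a factor of at most $e^{2/e}/2<1.044$. For $\rho<-\gamma$ we also find the exact constant when the location is known to be zero. In that range, any gain over the GP optimum at zero location forces an equal or larger loss under arbitrarily small shifts. An explicit estimator attains this trade-off, up to a doubling of the error probability.

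**Keywords:** Adaptation, Expectile, Generalized Pareto model, Heavy tails, Minimax lower bound

**Mathematics Subject Classification:** 62C20, 62G32, 91G70

## 1 Introduction

Let $X$ be an integrable loss. Its expectile $\xi_\tau$ at level $\tau\in(1/2,1)$ is the solution of
$$(2\tau-1)\,\mathbb E(X-\xi_\tau)_+=(1-\tau)(\xi_\tau-\mathbb EX).\tag{1.1}$$
Expectiles come from asymmetric least squares regression (Newey and Powell, 1987). They serve as risk measures because they are both coherent and elicitable (Ziegel, 2016). At the levels that matter in risk management, $\xi_\tau$ is close to the largest observation or beyond it, and has to be extrapolated.

Two methods compete when the tail is heavy. The first, developed for expectiles by Daouia et al. (2018), follows Weissman (1978) and fits a power law centred at the origin. The second, studied by Abbas et al. (2025), fits a GP tail and so estimates the centre as well. With $k$ top observations, this raises the asymptotic variance of the shape estimator from $\gamma^2/k$ (Hill, 1975) to $(1+\gamma)^2/k$. Each method wins in some of the simulations of Abbas et al. (2025). They ascribe their wider confidence intervals to the extra parameter, and they leave the improvement of their estimators open.

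We give limits on any such improvement, for i.i.d. data in a uniform version of their second-order model. The constants $(\rho,B)$ of the model are known, and the criterion is the worst-case error at a given confidence level.

With unknown location, we obtain the minimax constant in closed form. GP maximum likelihood (GPML), at its best threshold and combined with (1.1), is within 4.4% of it for all $\gamma\in(0,1)$ and $\rho<0$. When $\rho<-\gamma$ the location is identifiable, and knowing it can help a great deal: at $\gamma=1/4$ and $\rho=-1$ it divides the minimax error by 3.47. An estimator that learns the location from the data has to pay for any part of this gain. Its worst-case errors with and without a shift add up to at least twice the GP optimum.

Section 2 sets out the model and earlier work. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses their scope. The proofs are in the Appendix.

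## 2 The model and earlier work

### 2.1 Statistical model

Let $X_1,\dots,X_n$ be independent copies of $X$, with distribution function $F$, tail quantile function $U(t)=F^\leftarrow(1-1/t)$ and order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. Fix $0<\gamma_1<\gamma_2<1$, $\beta=-\rho>0$, $B,M>0$, $t_0>1$ and $\nu\in[1,2]$. The class $\mathcal G$ consists of all $F$ with the following two properties.

**(G1)** On $[t_0,\infty)$, $U$ is continuously differentiable and $a(t)=tU'(t)$ is positive and locally absolutely continuous. For some $\gamma=\gamma_F\in[\gamma_1,\gamma_2]$, the function $A(t)=ta'(t)/a(t)-\gamma$ satisfies $|A(t)|\le Bt^{-\beta}$ almost everywhere.

**(G2)** $\mathbb E(U(t_0)-X)_+^\nu\le M a(t_0)^\nu$.

An exact GP tail has $A=0$. Condition (G1) is a uniform von Mises version of the condition $\mathcal E_2(\gamma,\rho,a,A)$ of Abbas et al. (2025). The class $\mathcal G$ is invariant under changes of location and scale. Note that
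$$(U-a/\gamma)'(t)=-\frac{a(t)A(t)}{\gamma t}.\tag{2.1}$$
If $\beta>\gamma_2$, the right-hand side is integrable, so the *location* $l_F=\lim_{t\to\infty}\{U(t)-a(t)/\gamma\}$ exists. In that case we define the Weissman class
$$\mathcal W=\{F\in\mathcal G:\ l_F=0\}.$$

The target is $\xi_{\tau_n'}$, where $\tau'_n\to1$. Write $p=1-\tau_n'$ and
$$\kappa=\frac{2\beta}{1+2\beta},\qquad m=\left\lceil (n^\beta/B)^{2/(1+2\beta)}\right\rceil,\qquad d_n=\frac m{np},\qquad v_n=\frac{\log d_n}{\sqrt m}.$$
For any estimator $\overline\xi_n$ based on the whole sample, put
$$\Delta_n=\frac{\overline\xi_n-\xi_{\tau_n'}}{v_n(\xi_{\tau_n'}-\mathbb EX)}.$$
Subtracting $\mathbb EX$ makes the loss location invariant. For a fixed $F$ it has no asymptotic effect.

Let $R$ be a positive continuous function on $[\gamma_1,\gamma_2]$. We say that $\overline\xi_n$ has *radius $R$ on a class $\mathcal F$ at level $\alpha$* if, for each of the two signs,
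$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\ \mathbb P_F\big(\pm\Delta_n>R(\gamma_F)\big)\le\alpha/2.$$
Thus $Rv_n$ is the relative half-width of a uniformly valid, equal-tailed error interval. Unless stated otherwise, the level is a fixed $\alpha\in(0,1/2)$, and $z=z_{1-\alpha/2}$ is the corresponding standard Gaussian quantile.

### 2.2 Known estimators and lower bounds

Abbas et al. (2025) prove pointwise asymptotic normality under a condition which requires $\sqrt k/U(n/k)$ to stay bounded. This forces $k=O(n^{2\gamma/(1+2\gamma)})$, which is $o(m)$ when $\beta>\gamma$. To remove the condition we solve (1.1) for the fitted distribution, an idea already used by Nolde and Ziegel (2017).

Optimal rates for the tail index are due to Hall and Welsh (1984) and Drees (1998). The closest work on constants is Drees (2001), who bounds the minimax risk for $\gamma$ under zero-one loss near Pareto laws and obtains nearly shortest intervals. Sasaki and Wang (2024) give uniformly valid intervals for the tail index and extreme quantiles. When $\beta\ge2\gamma$, the weights in our Theorem 2 are the classical kernel of Csörgő et al. (1985), so that case is close to known theory. To our knowledge, the constant for unknown location, the constant for $\gamma<\beta<2\gamma$, and the trade-off between the two classes are new.

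Our method draws on the theory of linear functionals in Gaussian noise. We use the hardest one-dimensional subproblems of Donoho (1994), their exactness for one-sided errors (Armstrong and Kolesár, 2018), and the between-class comparisons of Cai and Low (2004). Our adaptive estimator is a limited translation rule in the sense of Efron and Morris (1971). Such rules were studied for nested parametric models by Bickel (1984); see also Armstrong et al. (2023).

## 3 Minimax estimation of tail expectiles

Our estimators share one construction. Following Pickands (1975), let $\widetilde\gamma$ be the projection on $[\gamma_1,\gamma_2]$ of $\log_2\{(X_{(m)}-X_{(2m)})/(X_{(2m)}-X_{(4m)})\}$, and set
$$\widetilde r=\frac{X_{(m)}-X_{(2m)}}{1-2^{-\widetilde\gamma}},\qquad \widetilde l=X_{(m)}-\widetilde r.$$
Given a shape estimator $\widehat\gamma\in(0,1)$, define
$$\widehat\pi(x)=\frac mn\,\frac{\widehat\gamma\,\widetilde r}{1-\widehat\gamma}\Big(\frac{x-\widetilde l}{\widetilde r}\Big)^{1-1/\widehat\gamma},\qquad \widehat\mu=\frac1n\sum_{i=1}^n\min(X_i,X_{(m)})+\widehat\pi(X_{(m)}).$$
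The expectile estimator $\widehat\xi[\widehat\gamma]$ is the unique root $x>\widetilde l$ of
$$(1-2p)\widehat\pi(x)=p(x-\widehat\mu).\tag{3.1}$$

The shape estimators are weighted means of the log-spacings about an origin $l$,
$$Z_i(l)=i\log\frac{X_{(i)}-l}{X_{(i+1)}-l}.$$
For a weight function $f$ on $[0,1]$, extended by zero and with $L^2$ norm $\|f\|$, put
$$\widehat\gamma(f,l)=\frac{\sum_i f(i/(\lambda m))Z_i(l)}{\sum_i f(i/(\lambda m))},\qquad \lambda=\Big(\frac{\gamma z}{\|f\|}\Big)^{2/(1+2\beta)}.\tag{3.2}$$
In the estimator, $f$ and $\lambda$ are evaluated at $\gamma=\widetilde\gamma$. A shape estimate that is undefined or outside $(0,1)$ is replaced by $\widetilde\gamma$. If the pilot estimates are degenerate, the expectile estimate is set to zero.

### 3.1 Unknown location

Define $c_\beta=\{(1+\beta)(1+2\beta)/(2\beta^2)\}^{\kappa/2}$ and
$$C_{\rm G}(\gamma)=\frac{c_\beta\,(1+\gamma)}{(1+\gamma+\beta)^{1-\kappa}},\qquad f_{\rm G}(s)=\frac{1+\gamma}{1+\gamma+\beta}(1-s^\gamma)-\gamma\,\frac{s^\gamma-s^\beta}{\beta-\gamma}.$$
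The last fraction is read as $-s^\gamma\log s$ if $\beta=\gamma$. Let $\widehat\gamma_{\rm G}=\widehat\gamma(f_{\rm G},\widetilde l)$.

**Theorem 1.** *Assume that*

1. *the observations are i.i.d. and the constants defining $\mathcal G$ are fixed;*
2. *$d_n\to\infty$ and $v_n\to0$;*
3. *$p^{\gamma_1}n^{1/\nu-1}=o(v_n)$, which follows from the second condition if $\nu=2$.*

*Then every estimator with radius $R$ on $\mathcal G$ satisfies $R\ge z^\kappa C_{\rm G}$, and $\widehat\xi[\widehat\gamma_{\rm G}]$ has radius $z^\kappa C_{\rm G}$ on $\mathcal G$.*

The estimator is location-scale equivariant and does not need $\gamma<1/2$. For the least favourable laws, $A(t)$ is eventually a nonzero multiple of $t^\rho$. They therefore satisfy $\mathcal E_2(\gamma_F,\rho,a,A)$ as well (de Haan and Ferreira, 2006, Theorem 2.3.12).

The third condition controls the mean in (1.1), and it cannot simply be dropped.

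**Proposition 1.** *If the first two conditions of Theorem 1 hold and $p^{\gamma_1}n^{1/\nu-1}/v_n\to\infty$, then no estimator has a finite radius on $\mathcal G$.*

### 3.2 Known location

Suppose that $\beta>\gamma_2$. Put $s_{\rm W}=1$ if $\beta\ge2\gamma$. If $\gamma<\beta<2\gamma$, let $s_{\rm W}$ be the unique root $s\in(0,1)$ of
$$\int_s^1\big\{2s^{\beta-\gamma}(1-x^\gamma)-(1-x^\beta)\big\}x^\gamma\,\mathrm dx=0.\tag{3.3}$$
Define
$$f_{\rm W}(s)=\frac\gamma{\beta-\gamma}\Big\{2s_{\rm W}^{\beta-\gamma}-1+s^\beta-2s^\gamma\min(s,s_{\rm W})^{\beta-\gamma}\Big\},\qquad C_{\rm W}(\gamma)=f_{\rm W}(0)\Big(\frac{\gamma}{\|f_{\rm W}\|}\Big)^\kappa,$$
and let $\widehat\gamma_{\rm W}=\widehat\gamma(f_{\rm W},0)$.

**Theorem 2.** *Assume the conditions of Theorem 1 and $\beta>\gamma_2$. Then every estimator with radius $R$ on $\mathcal W$ satisfies $R\ge z^\kappa C_{\rm W}$, and $\widehat\xi[\widehat\gamma_{\rm W}]$ has radius $z^\kappa C_{\rm W}$ on $\mathcal W$.*

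When $\beta\ge2\gamma$, the weights are proportional to $1-s^\beta$ and $C_{\rm W}=c_\beta\gamma(\beta-\gamma)^{\kappa-1}$. The price of an unknown location is then exactly
$$\frac{C_{\rm G}}{C_{\rm W}}=\frac{1+\gamma}\gamma\Big(\frac{\beta-\gamma}{1+\gamma+\beta}\Big)^{1/(1+2\beta)}.\tag{3.4}$$
When $\gamma<\beta<2\gamma$, the optimal weights change sign even though the location is known.

### 3.3 Adaptation to the location

One would like an estimator with the radius of Theorem 2 on $\mathcal W$ and that of Theorem 1 on $\mathcal G$. The next result shows how close one can come.

**Theorem 3.** *Assume the conditions of Theorem 1 and $\beta>\gamma_2$.*

*(i) If an estimator has radius $R_{\rm W}$ on $\mathcal W$ and radius $R_{\rm G}$ on $\mathcal G$, then*
$$R_{\rm W}\ge z^\kappa C_{\rm W},\qquad R_{\rm G}\ge z^\kappa C_{\rm G},\qquad R_{\rm W}+R_{\rm G}\ge2z^\kappa C_{\rm G}.\tag{3.5}$$
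*This remains true if $\mathcal G$ is replaced by $\{F\in\mathcal G:|l_F|\le\delta a(t_0)\}$, for any $\delta>0$.*

*(ii) Conversely, let continuous functions $R_{\rm W},R_{\rm G}$ satisfy (3.5). Put*
$$\widehat\gamma_{\rm A}=\operatorname{median}\{\widehat\gamma_{\rm G}-w_n,\ \widehat\gamma_{\rm W},\ \widehat\gamma_{\rm G}+w_n\},\qquad w_n=\frac{R_{\rm G}(\widetilde\gamma)-z^\kappa C_{\rm G}(\widetilde\gamma)}{\sqrt m}.$$
*Then $\widehat\xi[\widehat\gamma_{\rm A}]$ has radius $R_{\rm G}$ on $\mathcal G$ at level $\alpha$, and radius $R_{\rm W}$ on $\mathcal W$ at level $2\alpha$.*

Running the construction at level $\alpha/2$ gives level $\alpha$ on both classes and multiplies the radii by $(z_{1-\alpha/4}/z_{1-\alpha/2})^\kappa$. This factor tends to 1 as $\alpha\to0$, and is below 1.10 for $\alpha=0.05$ and $\beta\le1$. The shifts used in part (i) are $O(n^{-(\beta-\gamma)/(1+2\beta)})$, so asymptotics at a fixed law do not detect them.

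### 3.4 GPML and Hill-type estimators

Take $k=\lceil\lambda m\rceil$ with $\lambda=\{z(1+\beta)c/(2\beta)\}^{2/(1+2\beta)}$. Here $c=1+\widetilde\gamma+\beta$ for the GPML estimator $\widehat\gamma^{\rm ML}$, and $c=\beta-\widetilde\gamma$ for the Hill estimator $\widehat\gamma^{\rm H}=k^{-1}\sum_{i\le k}Z_i(0)$. By GPML we mean the solution $(\widehat\sigma,\widehat\gamma)$ of the likelihood equations, with $\widehat\gamma>0$, whose origin $X_{(k+1)}-\widehat\sigma/\widehat\gamma$ is nearest to $\widetilde l$. Put
$$\omega_\beta=\tfrac12(2/x)^x,\qquad x=\frac{1+\beta}{1+2\beta}.$$
The function $x\log(2/x)$ is largest at $x=2/e$, so $\omega_\beta\le e^{2/e}/2<1.044$.

**Theorem 4.** *Assume the conditions of Theorem 1.*

*(i) The smallest radius of $\widehat\xi[\widehat\gamma^{\rm ML}]$ on $\mathcal G$ is $\omega_\beta z^\kappa C_{\rm G}$.*

*(ii) If $\beta>\gamma_2$, the smallest radius of $\widehat\xi[\widehat\gamma^{\rm H}]$ on $\mathcal W$ is $\omega_\beta z^\kappa c_\beta\gamma(\beta-\gamma)^{\kappa-1}$. This equals $\omega_\beta z^\kappa C_{\rm W}$ where $\beta\ge2\gamma$.*

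*(iii) Suppose that $np=O(1)$ and $\gamma_1>\kappa/2$. On $\{F\in\mathcal G:|U(t_0)|\le Ma(t_0)\}$, the lower bound of Theorem 1 still holds, and the quantile-based GPML estimator of Abbas et al. (2025, equation (3.5)),*
$$(\widehat\gamma^{-1}-1)^{-\widehat\gamma}\Big[X_{(k+1)}+\frac{\widehat\sigma}{\widehat\gamma}\Big\{\Big(\frac k{np}\Big)^{\widehat\gamma}-1\Big\}\Big],$$
*has radius $\omega_\beta z^\kappa C_{\rm G}$.*

Each method is thus nearly optimal on its own class, provided $\beta\ge2\gamma$ in the case of Hill. In the following range, no estimator is as good as both.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $\beta\ge2\gamma$ for some $\gamma\in[\gamma_1,\gamma_2]\cap[1/4,1/2]$. Then no estimator has both the GPML radius on $\mathcal G$ and the Hill radius on $\mathcal W$ given in Theorem 4.*

## 4 Numerical illustration

Abbas et al. (2025) simulate Fréchet, Burr, symmetric Burr and Student laws with $0.25\le\gamma\le0.4$. Each has $U(t)=t^\gamma H(t^{-\beta})$ for large $t$, with $H$ analytic and positive at zero. Here $\beta=2\gamma$ for the Student law and $\beta=1$ for the others. Each therefore belongs to $\mathcal W$ for suitable constants.

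Table 1 evaluates the bounds at these parameters. Its last two columns follow from (3.5). The first of them bounds from below the factor by which an estimator that is minimax on $\mathcal W$ misses the optimum on $\mathcal G$. The second is a factor by which every estimator misses at least one of the two optima.

| $\gamma$ | $\rho$ | $\omega_\beta$ | $C_{\rm G}/C_{\rm W}$ | $2-C_{\rm W}/C_{\rm G}$ | $2C_{\rm G}/(C_{\rm G}+C_{\rm W})$ |
|---|---|---|---|---|---|
| 0.25 | −0.5 | 1.043 | 1.89 | 1.47 | 1.31 |
| 0.40 | −0.8 | 1.042 | 1.82 | 1.45 | 1.29 |
| 0.25 | −1 | 1.040 | 3.47 | 1.71 | 1.55 |
| 0.40 | −1 | 1.040 | 2.20 | 1.55 | 1.38 |

Table 1: Asymptotic constants at the Student parameters (first two rows) and at the Fréchet and Burr parameters (last two rows).

## 5 Concluding remarks

In this model, the substantial improvement available to GP expectile estimation is to use $k\asymp m$ observations together with the full expectile equation. After that, no correction of GPML can reduce its worst-case error by more than a factor 1.044. Larger gains require further information, such as the location or the form of the remainder.

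The results are first-order and worst-case, so they do not rank estimators at a given law and sample size. The estimators need $\rho$ and $B$, and serial dependence is not covered. The exact adaptation frontier at one common, fixed level is determined only up to the factor given after Theorem 3.

## A Appendix: The optimal weights

Write $D\varphi(s)=\varphi(s)-s\varphi'(s)/\gamma$. For a bounded function $K$ on $[0,1]$, put
$$\Lambda_K(s)=\int_s^1K(x)x^\gamma\,\mathrm dx,\qquad \mathcal B(K)=\gamma\int_0^1|\Lambda_K(s)|s^{\beta-\gamma-1}\,\mathrm ds.$$
Let $\varphi$ be bounded and locally absolutely continuous on $(0,1]$, with $|D\varphi(s)|\le s^\beta$. Suppose either that $\Lambda_K(0)=0$, so that $\Lambda_K(s)=O(s^{1+\gamma})$, or that $\beta>\gamma$ and $\varphi(s)=o(s^\gamma)$ at zero. Since $(s^{-\gamma}\varphi)'=-\gamma s^{-\gamma-1}D\varphi$, integration by parts has no boundary terms and gives
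$$\int_0^1K\varphi=-\gamma\int_0^1\Lambda_K(s)s^{-\gamma-1}D\varphi(s)\,\mathrm ds,\qquad\text{so}\qquad\Big|\int_0^1K\varphi\Big|\le\mathcal B(K).\tag{A.1}$$

**Lemma 1.** *The number $s_{\rm W}$ is well defined and continuous in $\gamma$. Let $\star\in\{{\rm G},{\rm W}\}$, $s_{\rm G}=0$, $f=f_\star$ and $h=f(0)$. Then $f(1)=0$, $0<h\le1$, and*
$$Df(s)=\chi(s):=h+\operatorname{sgn}(s_\star-s)\,s^\beta,\qquad \mathcal B(f)=h\int_0^1f-\|f\|^2,\qquad C_\star=h(\gamma/\|f\|)^\kappa.$$
*In particular $\int_0^1 f>0$. Moreover $\Lambda_{f_{\rm G}}(0)=0$.*

*Proof.* With $y=1/s$, a change of variable turns (3.3) into $J(y)=0$, where
$$J(y)=\int_1^y\{2(y^\gamma-x^\gamma)-(y^\beta-x^\beta)\}x^\gamma\,\mathrm dx,\qquad J'(y)=(2\gamma y^{\gamma-1}-\beta y^{\beta-1})\int_1^yx^\gamma\,\mathrm dx.$$
If $\gamma<\beta<2\gamma$, then $J$ increases from $J(1)=0$ and afterwards decreases to $-\infty$. If $\beta\ge2\gamma$, then $J<0$ on $(1,\infty)$. In both cases $J>0$ on $(1,1/s_{\rm W})$ and $J<0$ beyond. This gives existence, uniqueness and continuity.

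The identities $f(1)=0$ and $Df=\chi$ follow by direct calculation. We next check that $\operatorname{sgn}(s_\star-s)\Lambda_f(s)\ge0$.

*Case G.* Here $h=(1+\gamma)/(1+\gamma+\beta)$. Integrating $Df=\chi$ against $s^q$, $q\ge0$, and against $f$ gives
$$\int_0^1fs^q\,\mathrm ds=\frac\gamma{1+\gamma+q}\Big(\frac h{1+q}-\frac1{1+\beta+q}\Big),\qquad \frac{1+2\gamma}{2\gamma}\|f\|^2=h\int_0^1f-\int_0^1fs^\beta\,\mathrm ds.$$
Taking $q=\gamma$ shows that $\Lambda_f(0)=0$. Taking $q=0$ and $q=\beta$ yields
$$\|f\|^2=\frac{2\beta^2\gamma^2}{(1+\beta)(1+2\beta)(1+\gamma+\beta)^2},$$
and hence the formula for $C_{\rm G}$. The function $\chi$ is positive and then negative. So is $f(s)=\gamma s^\gamma\int_s^1\chi(x)x^{-\gamma-1}\,\mathrm dx$. Since $\Lambda_f(0)=\Lambda_f(1)=0$, it follows that $\Lambda_f\le0$.

*Case W.* If $\beta\ge2\gamma$, then $f=h(1-s^\beta)\ge0$ and $h=\gamma/(\beta-\gamma)\le1$.

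Otherwise, on $[s_{\rm W},1)$ the function $f$ has the sign of $2s_{\rm W}^{\beta-\gamma}-(1-s^\beta)/(1-s^\gamma)$. The fraction increases from 1 to $\beta/\gamma$ on $(0,1)$, by convexity of $x^{\beta/\gamma}$. Equation (3.3) says that $\Lambda_f(s_{\rm W})=0$, so $f$ is positive and then negative on $[s_{\rm W},1)$. Hence $\Lambda_f\le0$ there, and $1<2s_{\rm W}^{\beta-\gamma}<\beta/\gamma$, which means $0<h<1$. On $[0,s_{\rm W}]$, $f$ decreases to $f(s_{\rm W})>0$, so $\Lambda_f\ge0$.

Finally, apply the identity in (A.1) to $K=f$ and $\varphi=h-f$. In case W this $\varphi$ is $O(s^\beta)$, as required. The sign property gives $\int_0^1f(h-f)=\mathcal B(f)$. □

## B Appendix: Proofs

By compactness, it suffices to prove uniform statements along an arbitrary sequence $F_n\in\mathcal G$ whose indices $\gamma_n$ converge to some $\gamma$. The symbols $U,a,A$, $\mu=\mathbb EX$ and $\xi=\xi_{\tau_n'}$ then refer to $F_n$. Conditions (G1) and (G2) give, uniformly for $t\ge t_0$,
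$$a(t)\asymp a(t_0)t^{\gamma_n},\qquad U(t)-U(t_0)=O(a(t)),\qquad\mu-U(t_0)=O(a(t_0)).\tag{B.1}$$
Put $\varepsilon=m^{-1/2}$, $r_n=a(n/m)/\gamma_n$, $l_n=U(n/m)-r_n$ and $l_n(b)=l_n+\varepsilon br_n/\gamma_n$. Also put
$$A_n(s)=\frac{A(n/(ms))}\varepsilon,\qquad\varphi_{n,b}(s)=\gamma s^\gamma\int_s^1A_n(x)x^{-\gamma-1}\,\mathrm dx+bs^\gamma.$$
By the choice of $m$, $|A_n(s)|\le(1+o(1))s^\beta$. We have $D\varphi_{n,b}=A_n$. For bounded $s$ and $b$, it follows that $\varphi_{n,b}=O(s^{\delta_0})$ and $\varphi_{n,b}'=O(s^{\delta_0-1})$, with $\delta_0=\min(\beta,\gamma)/2$. These functions are therefore equicontinuous and of uniformly bounded variation.

**Lemma 2.** *Fix $T$ and write $t=n/(ms)$. Uniformly for $0<s\le T$ and bounded $b$,*
$$U(t)-l_n=r_ns^{-\gamma_n}(1+O(\varepsilon)),\qquad \frac{a(t)}{U(t)-l_n(b)}=\gamma_n+\varepsilon\varphi_{n,b}(s)+o(\varepsilon).\tag{B.2}$$
*If $\beta>\gamma_2$, then $l_{F_n}=l_n(b_n)$ with $b_n=-\gamma\int_0^1A_n(x)x^{-\gamma-1}\,\mathrm dx+o(1)$.*

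*Proof.* By (G1),
$$a(t)=\gamma_nr_ns^{-\gamma_n}\exp\Big(\varepsilon\int_s^1A_n(x)\frac{\mathrm dx}x\Big)=\gamma_nr_ns^{-\gamma_n}(1+O(\varepsilon)).$$
Integrating (2.1) then gives
$$U(t)-\frac{a(t)}{\gamma_n}=l_n-\varepsilon r_n\int_s^1A_n(x)x^{-\gamma_n-1}(1+O(\varepsilon))\,\mathrm dx.$$
Since $s^{\gamma_n}\int_s^1x^{\beta-\gamma_n-1}\,\mathrm dx$ is bounded, the two displays yield (B.2). Replacing $\gamma_n$ by $\gamma$ inside $\varphi_{n,b}$ costs $o(1)$ uniformly. Letting $s\to0$ gives the last claim. □

Write $X_{(i)}=U(n/(mS_i))$, where the $mS_i/n$ are increasing uniform order statistics. By Rényi's representation, the variables $E_i=i\log(S_{i+1}/S_i)$ are i.i.d. standard exponential. Also $\max_{i\le Tm}|S_i-i/m|=O_{\mathbb P}(\varepsilon)$ for fixed $T$. Hence (B.2) gives
$$\widetilde\gamma-\gamma_n=O_{\mathbb P}(\varepsilon),\qquad \widetilde r-r_n=O_{\mathbb P}(\varepsilon r_n),\qquad\widetilde l-l_n=O_{\mathbb P}(\varepsilon r_n).\tag{B.3}$$

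**Lemma 3.** *Let $K$ have bounded variation on $[0,1]$ and vanish beyond, and let $\lambda>0$. Let $\widehat K$ be random functions supported in a fixed $[0,T]$, with supremum norm and total variation $O_{\mathbb P}(1)$, that converge to $K(\cdot/\lambda)$ in $L^1$ in probability. If $\widehat b=O_{\mathbb P}(1)$, then*
$$\frac1{\lambda m\varepsilon}\sum_i\widehat K\Big(\frac im\Big)\big\{Z_i(l_n(\widehat b))-\gamma_n\big\}=\frac{\gamma\|K\|}{\sqrt\lambda}N_n+\int_0^1K(s)\varphi_{n,\widehat b}(\lambda s)\,\mathrm ds+o_{\mathbb P}(1),$$
*where $N_n$ is asymptotically standard Gaussian and does not depend on $\widehat K$ or $\widehat b$. The integral is at most $\lambda^\beta\mathcal B(K)+o_{\mathbb P}(1)$ in absolute value in each of two cases: if $\Lambda_K(0)=0$, or if $F_n\in\mathcal W$ and $l_n(\widehat b)=0$.*

*Proof.* The variable $Z_i(l_n(b))$ is $i$ times the integral of $a(t)/(U(t)-l_n(b))$ against $\mathrm ds/s$ over $[S_i,S_{i+1}]$. By (B.2) and equicontinuity, uniformly in $i\le Tm$,
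$$Z_i(l_n(\widehat b))=E_i\{\gamma_n+\varepsilon\varphi_{n,\widehat b}(i/m)+o_{\mathbb P}(\varepsilon)\}.\tag{B.4}$$

By Donsker's theorem, the polygonal process with value $\varepsilon\sum_{i\le j}(E_i-1)$ at $j/m$ is tight in $C[0,T]$. So for every $\delta>0$ there is an $L$ such that, with probability at least $1-\delta$, the process is within $\delta$ of an $L$-Lipschitz function. Put $G=\widehat K-K(\cdot/\lambda)$. On this event, summation by parts gives
$$\Big|\varepsilon\sum_iG(i/m)(E_i-1)\Big|\le\delta\,O_{\mathbb P}(1)+\frac Lm\sum_i|G(i/m)|=\delta\,O_{\mathbb P}(1)+o_{\mathbb P}(1).$$
We may thus replace $\widehat K$ by $K(\cdot/\lambda)$ in the noise term, and the central limit theorem gives $N_n$.

In the drift term, $\widehat K\varphi_{n,\widehat b}$ has variation $O_{\mathbb P}(1)$. Summation by parts lets us replace $E_i$ by 1 at cost $O_{\mathbb P}(\varepsilon)$. What remains is a Riemann sum for the stated integral.

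The bound follows from (A.1), because $D[\varphi_{n,b}(\lambda\,\cdot)](s)=A_n(\lambda s)$. In the second case, Lemma 2 shows that $\varphi_{n,\widehat b}$ is within $o(1)$ of $-\gamma s^\gamma\int_0^sA_n(x)x^{-\gamma-1}\,\mathrm dx$, which is $o(s^\gamma)$ at zero. □

**Lemma 4.** *Assume the first two conditions of Theorem 1. Consider the relation*
$$(1-2p)\,d_n\frac{\gamma'}{1-\gamma'}\,(y')^{1-1/\gamma'}(1+O(\varepsilon))=y'+c',\qquad y'=\frac{x'-l'}{r'}>0,\quad c'=\frac{l'-\mu'}{r'}.\tag{B.5}$$

*(i) It holds for $(x',\gamma',l',r',\mu')=(\xi,\gamma_n,l_n,r_n,\mu)$, and $\xi-\mu\asymp a(t_0)p^{-\gamma_n}$.*

*Assume now the third condition as well.*

*(ii) Suppose (B.5) holds with $\gamma'-\gamma_n=O(\varepsilon)$, $|l'-l_n|+|r'-r_n|=O(\varepsilon r_n)$ and $\mu'-\mu=O(\varepsilon r_n+a(t_0)n^{1/\nu-1})$. Then*
$$\frac{x'-\xi}{v_n(\xi-\mu)}=\frac{\gamma'-\gamma_n}\varepsilon+o(1).$$

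*(iii) If $\widehat\gamma-\gamma_n=O_{\mathbb P}(\varepsilon)$, then $\widehat\xi[\widehat\gamma]$ satisfies $\Delta_n=(\widehat\gamma-\gamma_n)/\varepsilon+o_{\mathbb P}(1)$.*

*Proof.* (i) By (B.2), $1-F_n(l_n+r_ny)=(m/n)y^{-1/\gamma_n}(1+O(\varepsilon))$ uniformly for $y\ge1$. Therefore
$$\mathbb E(X-l_n-r_ny)_+=\frac mn\,\frac{\gamma_nr_n}{1-\gamma_n}\,y^{1-1/\gamma_n}(1+O(\varepsilon)).\tag{B.6}$$
By (B.1), $c=(l_n-\mu)/r_n$ is bounded. As $d_n\to\infty$, the root of (1.1) has $y=(\xi-l_n)/r_n\to\infty$, and it satisfies (B.5). Taking logarithms,
$$\frac{\log y}{\gamma_n}+\log\Big(1+\frac cy\Big)=\log\frac{(1-2p)\gamma_nd_n}{1-\gamma_n}+O(\varepsilon).\tag{B.7}$$
Hence $y\asymp d_n^{\gamma_n}$ and $\xi-\mu\sim r_ny\asymp a(t_0)p^{-\gamma_n}$.

(ii) Since $c'$ is bounded, the primed quantities also satisfy (B.7). We have $y'\asymp y$ because $\varepsilon\log d_n\to0$. Moreover $|c'-c|/y=O(\varepsilon+p^{\gamma_1}n^{1/\nu-1})=o(v_n)$. Subtracting the two versions of (B.7) gives
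$$\{1+O(1/y)\}\log(y'/y)=\frac{\gamma'-\gamma_n}{\gamma_n}\log y+o(v_n)=(\gamma'-\gamma_n)\log d_n+o(v_n).$$
It remains to note that $x'-\xi=r_ny\{\log(y'/y)+o(v_n)\}$.

(iii) Equation (3.1) has the form (B.5). By (B.3) and part (ii), we only need to bound $\widehat\mu-\mu$. Put $u_n=U(n/m)$. Replacing $X_{(m)}$ by $u_n$ in the sum, and $\widehat\pi(X_{(m)})$ by $\mathbb E(X-u_n)_+$, costs $O_{\mathbb P}(\varepsilon r_n)$ by (B.3) and (B.6).

Next, $\min(X,u_n)$ is the sum of $-(U(t_0)-X)_+$ and a variable whose range has length $O(r_n)$. The sample mean of the latter has error $O_{\mathbb P}(r_n/\sqrt n)$. For the former, use the inequality $\mathbb E|\sum Y_i|^\nu\le2\sum\mathbb E|Y_i|^\nu$ for independent centred variables (von Bahr and Esseen, 1965). With (G2), it gives an error $O_{\mathbb P}(a(t_0)n^{1/\nu-1})$. □

**Lemma 5.** *Assume the conditions of Theorem 1. Let $\gamma\in(\gamma_1,\gamma_2)$, $\eta\in(0,1)$ and $\star\in\{{\rm G},{\rm W}\}$, with $\beta>\gamma_2$ if $\star={\rm W}$. For large $n$ there are laws $F_n^\pm\in\mathcal G$, lying in $\mathcal W$ if $\star={\rm W}$, whose indices tend to $\gamma$ and which have the following properties.*

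*(i) Their expectiles and means satisfy $\xi^+-\xi^-\sim2\eta z^\kappa C_\star(\gamma)\,v_n(\xi^\pm-\mu^\pm)$.*

*(ii) The smallest sum of the two error probabilities of a test between them, based on $n$ observations, has a limit greater than $\alpha$.*

*(iii) Both have $U(t_0)=t_0^\gamma$ and $a(t_0)=\gamma t_0^\gamma$. If $\beta>\gamma_2$, their locations are $O(n^{-(\beta-\gamma)/(1+2\beta)})$.*

*Proof. Construction.* Take $f,h,\chi$ from Lemma 1 and $\lambda$ from (3.2). Put $t_n=n/(\lambda m)$ and $u=t_n^\gamma$. For small $\theta$ and $\zeta$, let $U(t)=\max(t,t_0)^\gamma$ for $t\le t_n$. For $y\ge0$, let $U(t_ne^y)=uQ(y)$, where
$$Q(0)=1,\qquad Q'(0)=\gamma,\qquad \frac{Q''(y)}{Q'(y)}=\Gamma(y):=\gamma+\theta\chi(e^{-y})+\zeta\mathbb 1\{y\le1\}.$$
This law has index $\gamma'=\gamma+\theta h$, and it satisfies (G2) trivially. If $\beta>\gamma_2$, then by (2.1) its location $l$ satisfies
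$$\frac lu=1-\frac\gamma{\gamma'}-\frac1{\gamma'}\int_0^\infty Q'(\Gamma-\gamma')\,\mathrm dy=\theta\Big(\frac h\gamma-\frac{2s_\star^{\beta-\gamma}-1}{\beta-\gamma}\Big)-\zeta\,\frac{e^\gamma-1}\gamma+O(\theta^2+\zeta^2).$$
In case W the coefficient of $\theta$ vanishes. The intermediate value theorem then gives $\zeta=\zeta(\theta)=O(\theta^2)$ with $l=0$. In case G take $\zeta=0$.

Let $F_n^\pm$ correspond to $\theta=\pm\eta\lambda^\beta\varepsilon$. Property (iii) follows from $l=O(\varepsilon u)$.

To check (G1), put $s=t_n/t$. The remainder $A(t)$ equals $\theta(\chi(s)-h)+\zeta\mathbb 1\{s\ge1/e\}$ for $s\le1$, and $-\theta h$ for $s>1$. Since $h\le1$ and $\varepsilon(n/m)^\beta\le B$,
$$|A(t)|\le(1+o(1))|\theta|s^\beta\le(\eta+o(1))Bt^{-\beta}.$$

*Separation.* The values of $l_n$, $r_n$ and $\mu$ under the two laws differ by $O(\varepsilon u)$, and $u\asymp r_n$. Their indices differ by $2\eta h\lambda^\beta\varepsilon=2\eta z^\kappa C_\star\varepsilon$. Property (i) follows from Lemma 4(i) and (ii).

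*Testing.* The function $g=Q'/Q$ solves $g'=g(\Gamma-g)$ with $g(0)=\gamma$. Hence $|g-\gamma|\le\sup|\Gamma-\gamma|=O(\theta)$. The bounded Lipschitz function $\phi(y)=f(e^{-y})$ solves $\phi'=\gamma(\chi(e^{-y})-\phi)$ with $\phi(0)=0$. So $w=g-\gamma-\theta\phi$ satisfies $w'=-\gamma w+O(\theta^2)$ with $w(0)=0$. It follows that $g=\gamma+\theta\phi+O(\theta^2)$ uniformly on $[0,\infty)$.

Given $X>u$, the variable $\gamma^{-1}\log(X/u)$ has density $p_\theta(x)=\gamma e^{-y}/g(y)$, where $x=\gamma^{-1}\int_0^yg$. This family does not depend on $n$. With $\Phi(x)=\int_0^x\phi$, we have $y=x-\theta\Phi(x)/\gamma+O(\theta^2x)$. Therefore, uniformly in $x\ge0$,
$$\log\frac{p_\theta(x)}{p_0(x)}=\theta\,\ell(x)+O(\theta^2(1+x)),\qquad \ell=\frac{\Phi-\phi}\gamma.$$
Since $p_0(x)=e^{-x}$ and $\ell(x)=O(1+x)$, the family is differentiable in quadratic mean at zero. Integration by parts gives $\int\Phi^2e^{-x}\,\mathrm dx=2\int\Phi\phi e^{-x}\,\mathrm dx$. The Fisher information is therefore
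$$I=\gamma^{-2}\int_0^\infty\phi^2e^{-x}\,\mathrm dx=\|f\|^2/\gamma^2.$$

The two laws agree below $u$. The number $N$ of exceedances has the same binomial distribution under both, with mean $\lambda m$. By (3.2), $N\theta^2I\to\eta^2z^2$ in probability. Given $N$, the log-likelihood ratio with respect to $\theta=0$ is $\theta\sum_{j\le N}\ell(x_j)-N\theta^2I/2+o_{\mathbb P}(1)$, where the $x_j$ are the transformed exceedances (van der Vaart, 1998, Theorem 7.2).

The limiting problem is thus to test $\mathcal N(-\eta z,1)$ against $\mathcal N(\eta z,1)$. By the Neyman–Pearson lemma, the smallest sum of errors tends to $2\,\mathbb P(\mathcal N(0,1)>\eta z)>\alpha$. □

*Proof of the lower bounds in Theorems 1–4.* Suppose an estimator has radii $R^-$ and $R^+$ on classes containing $F_n^-$ and $F_n^+$ respectively. Consider the test that selects $F_n^+$ when
$$\overline\xi_n>\xi^-+R^-(\gamma_{F_n^-})\,v_n(\xi^--\mu^-).$$
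If $R^-(\gamma)+R^+(\gamma)<2\eta z^\kappa C_\star(\gamma)$, Lemma 5(i) shows that each error probability is at most $\alpha/2+o(1)$. This contradicts Lemma 5(ii). Letting $\eta\uparrow1$ gives
$$R^-(\gamma)+R^+(\gamma)\ge2z^\kappa C_\star(\gamma),\tag{B.8}$$
and continuity extends this to the endpoints $\gamma_1,\gamma_2$. Taking $R^-=R^+$ proves the lower bounds in Theorems 1 and 2, and the first two inequalities in (3.5).

Translating both laws by the same amount preserves membership of $\mathcal G$ and properties (i) and (ii) of Lemma 5. Translate the pair for $\star={\rm G}$ by $-l_{F_n^-}$. Then $F_n^-\in\mathcal W$, and (B.8) becomes the third inequality in (3.5). All locations involved tend to zero, which gives the last sentence of Theorem 3(i). Translating by $-t_0^\gamma$ instead gives the lower bound in Theorem 4(iii). □

*Proof of the upper bounds in Theorems 1–3.* By (B.3) and continuity in $\gamma$, the weights in (3.2) satisfy the assumptions of Lemma 3 with $K=f_\star$. The first case of that lemma applies to $\widehat\gamma_{\rm G}$, and the second to $\widehat\gamma_{\rm W}$ on $\mathcal W$. By Lemma 4(iii), $\widehat\xi[\widehat\gamma_\star]$ has radius
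$$\frac{\lambda^\beta\mathcal B(K)+z\gamma\|K\|/\sqrt\lambda}{\int_0^1K}.\tag{B.9}$$
The choice of $\lambda$ gives $z\gamma\|f\|/\sqrt\lambda=\lambda^\beta\|f\|^2$. By Lemma 1, (B.9) then equals $h\lambda^\beta=z^\kappa C_\star$. This proves Theorems 1 and 2.

For Theorem 3(ii), the bound $|\widehat\gamma_{\rm A}-\widehat\gamma_{\rm G}|\le w_n$ and Lemma 4(iii) give radius $R_{\rm G}$ on $\mathcal G$. On $\mathcal W$, use
$$\widehat\gamma_{\rm A}\le\max(\widehat\gamma_{\rm W},\widehat\gamma_{\rm G}-w_n).$$
By (3.5), $R_{\rm W}\ge z^\kappa C_{\rm W}$ and $R_{\rm W}+w_n/\varepsilon\ge z^\kappa C_{\rm G}+o_{\mathbb P}(1)$. A union bound gives $\mathbb P(\Delta_n>R_{\rm W}(\gamma_n))\le\alpha+o(1)$. The other sign is symmetric. □

*Proof of Theorem 4.* (i) Let $\lambda$ now denote the limit in probability of $k/m$. Put $H(l)=k^{-1}\sum_{i\le k}Z_i(l)$ and $V_i(l)=(X_{(k+1)}-l)/(X_{(i)}-l)$. In terms of the origin $l<X_{(k+1)}$, the GP likelihood equations are
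$$\widehat\gamma=H(l),\qquad \Psi(l):=1-(1+H(l))\frac1k\sum_{i\le k}V_i(l)=0.$$
We have $1-k^{-1}\sum V_i=k^{-1}\sum i(V_{i+1}-V_i)$ and $i(V_{i+1}-V_i)=V_{i+1}Z_i+O(Z_i^2/i)$. For $l=l_n(\widehat b)$ with $\widehat b=O_{\mathbb P}(1)$, (B.4) therefore gives
$$\Psi(l)=\frac1k\sum_{i\le k}\Big(V_{i+1}-\frac1k\sum_{j\le k}V_{j+1}\Big)(Z_i-\gamma_n)+O_{\mathbb P}\Big(\frac{\log m}m\Big).$$
These weights are bounded and monotone. By (B.2), Lemma 3 applies to them with $K_0(s)=s^\gamma-1/(1+\gamma)$. Thus
$$\Psi(l_n(\widehat b))/\varepsilon=Y_n+\widehat b\,\lambda^\gamma\|K_0\|^2+o_{\mathbb P}(1),$$
where $Y_n=O_{\mathbb P}(1)$ does not depend on $\widehat b$. By the intermediate value theorem, a root exists with probability tending to one, and the root $\widehat l$ nearest to $\widetilde l$ has $\widehat b=O_{\mathbb P}(1)$.

At that root, $\widehat\gamma^{\rm ML}=H-c_0\Psi$ for any constant $c_0$. Choose $c_0=(1+\gamma)(1+2\gamma)/\gamma^2$ and apply Lemma 3 with $K=1-c_0K_0$. Direct integration gives
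$$\int_0^1K=1,\qquad\gamma\|K\|=1+\gamma,\qquad\Lambda_K(s)=-\frac{1+\gamma}{\gamma^2}s^{1+\gamma}(1-s^\gamma),\qquad\mathcal B(K)=\frac{1+\gamma}{(1+\beta)c},$$
with $c=1+\gamma+\beta$. Hence (B.9) is a radius. The stated $\lambda$ minimizes it, and the minimum is
$$(1+\gamma)(1+2\beta)\{(1+\beta)c\}^{\kappa-1}\{z/(2\beta)\}^\kappa=\omega_\beta z^\kappa C_{\rm G}.$$
Since $\Lambda_K$ has constant sign, (A.1) shows that the bias bound is attained when $A(t)=Bt^{-\beta}$. No smaller radius is therefore valid for this estimator.

(ii) Here $K=1$, $\Lambda_K\ge0$ and $\mathcal B(K)=\gamma/\{(1+\beta)(\beta-\gamma)\}$. The same calculation applies, with $\gamma$ in place of $1+\gamma$ and $c=\beta-\gamma$.

(iii) By (2.1) and (B.1), $|\mu|+|l_n|=O\{(a(t_0)+\varepsilon r_n)\log n\}$. After division by $r_nd_n^{\gamma_n}$, this is $O\{(p^{\gamma_1}+\varepsilon d_n^{-\gamma_1})\log n\}$, which is $o(\varepsilon)$ under the assumptions. Also $p=o(\varepsilon)$. Hence (B.7) gives
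$$\xi=r_n\Big(\frac{\gamma_nd_n}{1-\gamma_n}\Big)^{\gamma_n}(1+O(\varepsilon)).$$
The estimator equals $(\widehat\gamma^{-1}-1)^{-\widehat\gamma}\{\widehat l+(X_{(k+1)}-\widehat l)(k/m)^{\widehat\gamma}d_n^{\widehat\gamma}\}$. By (B.2), $(X_{(k+1)}-\widehat l)(k/m)^{\widehat\gamma}=r_n(1+O_{\mathbb P}(\varepsilon))$. The ratio of the estimator to $\xi$ is therefore $d_n^{\widehat\gamma-\gamma_n}(1+O_{\mathbb P}(\varepsilon))$. Thus $\Delta_n=(\widehat\gamma-\gamma_n)/\varepsilon+o_{\mathbb P}(1)$, and the calculation in part (i) applies. □

*Proof of Corollary 1.* At the given $\gamma$, we have $1/(1+2\beta)\le1/2$ and $(\beta-\gamma)/(1+\gamma+\beta)\ge\gamma/(1+3\gamma)$. By (3.4),
$$\frac{C_{\rm G}}{C_{\rm W}}\ge\frac{1+\gamma}{\sqrt{\gamma(1+3\gamma)}}\ge\frac3{\sqrt5}.$$
The two radii add up to at most $1.044\,(1+\sqrt5/3)\,z^\kappa C_{\rm G}<2z^\kappa C_{\rm G}$, which contradicts (3.5). □

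*Proof of Proposition 1.* Let $F^0$ have $U(t)=\max(t,t_0)^{\gamma_1}$, and fix $0<\delta<1-\alpha$. Obtain $F_n^1$ by moving mass $\delta/n$ from the atom of $F^0$ downwards by $a(t_0)(Mn/\delta)^{1/\nu}$. Both laws are in $\mathcal G$, and their means differ by an amount of exact order $n^{1/\nu-1}$. By Lemma 4(i), both expectiles have order $p^{-\gamma_1}$.

Equation (1.1) reads $x-(1-2p)p^{-1}\mathbb E(X-x)_+=\mu$. For $x\asymp p^{-\gamma_1}$, its left-hand side is the same for both laws and has bounded derivative. The relative difference of the expectiles is therefore at least a constant times $p^{\gamma_1}n^{1/\nu-1}$, which dominates $v_n$.

An estimator with a finite radius would give a test whose errors sum to at most $\alpha+o(1)$. The two samples are within $\delta$ in total variation, so this sum is at least $1-\delta>\alpha$, a contradiction. □
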